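# Better or Worse Than Last Time: Online Nonconvex Optimization with Sign Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In online nonconvex optimization with one function value per round, gradients can be estimated from the running difference of consecutive losses. We ask what local regret is achievable when only the *sign* of this difference is revealed. For $T$ rounds, dimension $d$ and function variation at most $V\ge1$, we give algorithms with expected local regret $\mathcal O((dV)^{3/4}T^{1/4})$ and $\mathcal O(V^{3/4}T^{1/4}+d^2V)$. Earlier guarantees grow as $\sqrt T$, even with exact function values. We also prove a lower bound of $\Omega(V(T/V)^{1/4-126/d})$ for every randomized algorithm, which persists if the direction of the gradient is revealed as well. Thus the minimax local regret is $\Theta(V^{3/4}T^{1/4})$, with no logarithmic or dimension factor, for all dimensions from $\log(T/V)$ to $(T/V)^{1/8}$. No deterministic algorithm attains this rate, even with exact values.

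## 1 Introduction

In online nonconvex optimization, an agent chooses points $x_1,x_2,\ldots$ against a changing sequence of smooth losses $f_1,f_2,\ldots$. Global minimization is intractable, so the agent is judged by its local regret $\sum_t\|\nabla f_t(x_t)\|^2$. Guan, Zhou and Liang (2024) studied this criterion with one oracle call per round and total function variation $V_T$. With a gradient oracle they obtained regret $\mathcal O(1+V_T)$. With a value oracle they obtained $\mathcal O(d\sqrt{(1+V_T)T})$, using the difference between the last two observed values.

This running difference has a sign and a magnitude, and often only the sign is available. A user of an adaptive service can say whether today was better than yesterday much more readily than by how much. Offline, little is lost with the magnitude: comparisons find an $\epsilon$-stationary point in $\mathcal O(d/\epsilon^2)$ queries, as standard value-based methods do (Bergou et al., 2020).

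The online problem differs in two ways. The compared values come from different functions, and every query is charged. An agent that sees steady improvement cannot tell a steep slope, which it should descend quickly, from a nearly flat floor, where a long step may hit a wall. This raises two questions.

- *Q1: Must the local regret grow polynomially in $T$ under sign feedback, even when the variation is bounded?*
- *Q2: What is the optimal rate, and which algorithm attains it?*

### 1.1 Our Contributions

- **Lower bounds.** Every randomized algorithm has regret $\Omega(V^{3/4}T^{1/4})$ once $d\ge\log(T/V)$, and the exponent tends to $1/4$ as a fixed dimension grows (Theorem 1). No linear-span restriction is imposed. The bound holds even if the agent sees the normalized gradient, so the $\mathcal O(1+V_T)$ rate of gradient descent depends on knowing the gradient's length. Deterministic algorithms suffer $\Omega(V^{2/3}T^{1/3})$ (Theorem 2).

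- **An algorithm for every dimension.** A randomly restarted line search has regret $\mathcal O((dV)^{3/4}T^{1/4})$ (Theorem 3). It combines a comparison test that drift cannot reliably fool with a bisection rule that controls the cost of rejected points.

- **The minimax rate.** A scouting phase, which chooses the search direction, removes the dimension from the leading term (Theorem 4). The bounds then match up to an absolute constant (Corollary 1).

### 1.2 Related Work

**Online nonconvex optimization:** Hazan et al. (2017) introduced local regret. Besbes et al. (2015) developed variation budgets and the associated block constructions for lower bounds. Roy et al. (2019) studied gradient-size regret with multi-point feedback. We use the model of Guan et al. (2024), whose estimator builds on the residual feedback of Zhang et al. (2022).

**Online direct search:** The closest work is that of Robert and Bianchin (2026a; 2026b), whose methods use only comparisons of consecutive losses. With probing radius $\delta$, their analysis bounds the sum of unsquared gradient norms by $\mathcal O(\sqrt d\,(V/\delta+\delta T))$. For Lipschitz losses this yields local regret $\mathcal O(\sqrt{dVT})$. We know of no earlier lower bound specific to this feedback.

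**Optimization from comparisons:** For a fixed objective, see Jamieson et al. (2012), Bergou et al. (2020) and Wang et al. (2026). Kumagai (2017) treats regret for convex losses under noisy comparisons. Cai et al. (2020) and Saha et al. (2021) estimate gradient directions from signs, as our scouting phase does. Golovin et al. (2020) exploit the invariance of comparisons under increasing transformations, and Scheinberg and Xiong (2026) show that sharply curved level sets certify small gradients. Our lower bound uses this invariance and must deny the agent such certificates.

**Borrowed techniques:** Hiding parts of a function in random directions is standard (e.g., Carmon et al., 2020). Searching for a threshold that is costly to overshoot appears in Kleinberg and Leighton (2003). Epochs of geometric length are used by Lei and Jordan (2017).

## 2 Preliminary

The losses $f_1,\ldots,f_T:\mathbb R^d\to\mathbb R$ are fixed before the interaction begins.

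**Assumption 1.** *Each $f_t$ satisfies $|f_t|\le1$ and $\|\nabla f_t\|\le1$, and $\nabla f_t$ is $1$-Lipschitz.*

Other constants reduce to these by multiplying all losses by a common positive number. The local regret and function variation are
$$\mathfrak R(T)=\sum_{t=1}^T\|\nabla f_t(x_t)\|^2,\qquad V_T=\sum_{t=1}^{T-1}\|f_{t+1}-f_t\|_\infty .$$
A sequence is *admissible* if it satisfies Assumption 1 and $V_T\le V$. The agent knows $d$, $T$ and the budget $V\ge1$. Its feedback is as follows.

- **Single Sign Oracle (SSO):** After playing $x_t$, for $t\ge2$, the agent observes the bit $\mathbb 1\{f_t(x_t)<f_{t-1}(x_{t-1})\}$.

Regret is charged at the points actually queried. This is stricter than the value setting of Guan et al. (2024), where it is measured at the unperturbed iterate.

All implicit constants are absolute. We use the following form of Landau's inequality. If $f$ and $h$ have $1$-Lipschitz gradients, then
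$$\|\nabla f(x)-\nabla h(x)\|^2\le8\|f-h\|_\infty. \tag{1}$$
Indeed, $e=f-h$ satisfies $e(x-\nabla e(x)/2)\le e(x)-\|\nabla e(x)\|^2/4$.

## 3 Hardness of Online Nonconvex Optimization with SSO

### 3.1 Lower Bound on Local Regret of Randomized Algorithms

**Theorem 1.** *Let $d\ge3$ and $1\le V\le T/2$. Consider any randomized algorithm that receives SSO feedback and also $\nabla f_t(x_t)/\|\nabla f_t(x_t)\|$, with $0/0=0$. There is an admissible sequence on which*
$$\mathbb E[\mathfrak R(T)]\ge\Omega\big(V(T/V)^{1/4-126/d}\big).$$
*In particular, $\mathbb E[\mathfrak R(T)]\ge\Omega(V^{3/4}T^{1/4})$ if $d\ge\log(T/V)$.*

*Proof Outline of Theorem 1.* The full proof is in Appendix A.1. One unit of variation pays for $K^3$ episodes of $K$ rounds. In each episode, the feedback points to a new target set.

Usually the loss is almost flat around the target, apart from a wall in an unknown position. An agent that reaches the target within $K$ rounds overshoots the foot of the wall by about $1/K$, and pays $K^{-2}$. With probability about $K^{-3}$, however, the loss is steep everywhere outside the target, and an agent that stays away pays $K$. Either choice costs $K^{-2}$ per episode, hence $K$ per $K^4$ rounds.

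The difficulty is that building a wall in each episode would exhaust the budget. All walls must therefore stand from the start, and a discovered wall must not certify that the nearby floor is flat. We make future walls too thin to find. Past walls are turned into level sets of the steep alternative by diffeomorphisms. $\square$

### 3.2 Lower Bound on Local Regret of Deterministic Algorithms

**Theorem 2.** *Let $d\ge1$ and $1\le V\le T$. For every deterministic algorithm that observes the exact values $f_t(x_t)$, there is an admissible sequence with $\mathfrak R(T)\ge\Omega(V^{2/3}T^{1/3})$.*

The proof, in Appendix A.2, adds a slope while the agent is nearly still and cancels its effect on the observations by small constant shifts.

## 4 Algorithms for Online Nonconvex Optimization with SSO

### 4.1 Algorithm Design

To motivate the design, consider a fixed probing radius $\delta$. Descending a unit slope takes about $1/\delta$ rounds, and each rejected probe at a minimum can cost $\delta^2$. This suggests regret $V/\delta+T\delta^2$, or $V^{2/3}T^{1/3}$ at best. We instead move at speed $1/n$ while paying $\mathcal O(n^{-2})$ for overshooting only once every $n$ rounds. The result is $nV+T/n^3$.

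The algorithm maintains an *incumbent* $z$ and works in *steps* of four rounds. It has two subroutines.

**Test$(y)$** takes one step and consists of two independent duels. In a duel, play $z$ and $y$ in consecutive rounds, in uniformly random order. The later point wins if the bit observed after it is $1$, and otherwise the earlier point wins. After both duels, *accept* and set $z\leftarrow y$ if $y$ won at least once. An *idle step* is Test$(z)$.

**Reach$(y)$** sets $y'=(z+y)/2$ and runs Test$(y)$. If the test rejects, it runs Reach$(y')$ and then Reach$(y)$. In either case it closes with one idle step. By induction, $z=y$ during this closing step.

---

**Algorithm 1** Restarted Line Search

**Input:** An integer $n\ge2$ and a direction rule. Set $z=0$.

In each epoch:

1. Obtain a unit vector $u$ and a length $R\le1$ from the direction rule. Then set $a=z$.
2. For $j=1,\ldots,n$, run Reach$(a+R(j/n)^2u)$.
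3. Take idle steps until the epoch ends.

After every step, independently with probability $1/n$, abort all running routines, keep $z$, and start a new epoch.

---

The **random rule** takes no steps. It returns a uniform unit vector and $R=d^{-1/2}$. The **scouting rule** is as follows.

---

**Algorithm 2** Scouting

**Input:** $n$ divisible by $d$. Set $\ell=n/d$.

1. Draw $\sigma$ uniformly from $\{\sqrt d\,n^{-1-i/4}:i=0,\ldots,5\}$, and draw a uniformly random orthonormal basis $u_1,\ldots,u_d$.
2. For $i=1,\ldots,d$, set $a_i=z$ and run the following *slot* of $9\ell$ steps.
   - *Walk:* Run Reach$(a_i+(j/\ell)\sigma u_i)$ for $j=1,\ldots,\ell$. Use exactly $8\ell$ steps, aborting or idling as necessary.
   - *Look back:* Take $\ell$ steps. One of them, chosen uniformly, is Test$(a_i)$, and the others are idle.
3. Return $R=1$ and $u=(z-a_1)/\|z-a_1\|$, or any unit vector if $z=a_1$.

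---

A walk uses moves so short that overshooting is cheap, but drift can mask the slope at that scale. The look-back compares the two ends of the walk, where the signal is $\ell$ times larger.

### 4.2 Regret Analysis

For the analysis, set $f_t=f_T$ for $t>T$ and let the algorithm run forever. Let $z_k$ be the incumbent at the start of step $k$, and let $y_k$ be the point tested. Define
$$h_k=f_{4k-3},\qquad \omega_k=\sum_{t=4k-3}^{4k}\|f_{t+1}-f_t\|_\infty,\qquad P_k=h_k(z_k)-h_{k+1}(z_{k+1})+4\omega_k .$$
The *drift* and *progress* of a set of steps are the corresponding sums of $\omega_k$ and $P_k$.

**Lemma 1.** *(a) Every step satisfies $h_k(z_{k+1})\le\min\{h_k(z_k),h_k(y_k)\}+2\omega_k$. Consequently, $P_k\ge\omega_k$ and $\sum_{k\ge1}P_k\le2+4V$.*

*(b) If $f_t(y_k)\le f_t(z_k)$ in all four rounds of step $k$, the test accepts with conditional probability at least $3/4$.*

Part (b) holds however large the drift is. The next lemma reduces the regret to a statement about one epoch.

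**Lemma 2.** *Run Algorithm 1 with the random rule, or with the scouting rule and $n\ge d^2$. Let $0<\kappa\le1$ and $\epsilon_0\ge0$. Suppose that every epoch, conditionally on the history before its first step $k$, has expected progress at least $\kappa(\|\nabla h_k(z_k)\|^2-\epsilon_0^2)$. Then*
$$\mathbb E[\mathfrak R(T)]\le\mathcal O\big(nV/\kappa+(n+T)(\epsilon_0^2+n^{-3})\big).$$

*Proof Outline of Lemma 2.* The full proof is in Appendix B.2. Random restarts sample the incumbents at rate $1/n$, which controls their gradients. A rejected point is charged to the idle step at which it later becomes the incumbent. Only aborted calls remain, and their lengths decrease geometrically. $\square$

**Theorem 3.** *With the random rule and $n=1+\lceil(T/(dV))^{1/4}\rceil$, Algorithm 1 satisfies $\mathbb E[\mathfrak R(T)]\le\mathcal O((dV)^{3/4}T^{1/4})$ on every admissible sequence.*

**Theorem 4.** *Let $n$ be the least multiple of $d$ that is at least $\max\{10^4d^2,(T/V)^{1/4}\}$. With the scouting rule, Algorithm 1 satisfies $\mathbb E[\mathfrak R(T)]\le\mathcal O(V^{3/4}T^{1/4}+d^2V)$ on every admissible sequence.*

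Appendices B.4 and B.5 prove these theorems by verifying Lemma 2 with $\kappa=\Omega(1/d)$ and $\kappa=\Omega(1)$, respectively. Theorems 1 and 4 give the following.

**Corollary 1.** *If $\max\{3,\log(T/V)\}\le d\le(T/V)^{1/8}$, the minimax expected local regret under SSO feedback is $\Theta(V^{3/4}T^{1/4})$.*

**Comparison to earlier bounds:** For $dV\le T$, Theorem 3 improves the direct-search bound $\sqrt{dVT}$ by the factor $(T/(dV))^{1/4}$. It also improves the bound $d\sqrt{VT}$ of Guan et al. (2024), although it reads only the sign of the running difference.

## 5 Conclusion

Knowing only whether each round was better than the last gives minimax local regret $\Theta(V^{3/4}T^{1/4})$ over a wide range of dimensions. The exact rate outside that range remains open. Our lower bound uses $V\ge1$, so it also leaves open the case of a single fixed loss.

## Supplementary Materials

## A Proofs of Section 3

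Notation introduced in this appendix is local to it. The letters $c,C$ denote positive absolute constants.

### A.1 Proof of Theorem 1

Set
$$m=d-1,\qquad K=\lfloor(T/(2V))^{1/4}\rfloor,\qquad N=K^3,\qquad \rho=10^{-7}K^{-7/(m-1)} .$$
Write $x=(y,z)\in\mathbb R^m\times\mathbb R$, and let $|z|_\pi$ be the distance from $z$ to $\pi\mathbb Z$. Define
$$g(y)=\frac1m\sum_{i=1}^m\cos(\sqrt m\,y_i),\qquad [y]=\|\nabla g(y)\|=\Big(\frac1m\sum_{i=1}^m\sin^2(\sqrt m\,y_i)\Big)^{1/2}.$$
Then $[-y]=[y]\le\|y\|$ and $[y+y']\le[y]+[y']$. The gradients and Hessians of $g$ and $[\,\cdot\,]^2$ have operator norm at most $2$.

**Lemma 3.** *Let $b$ be uniform on $\mathcal Q=[0,m^{-1/2}]^m$. For fixed $y$, $r>0$ and $0<|\lambda|\le1$, we have $\Pr([y+\lambda b]\le r)\le(9r/|\lambda|)^m$.*

*Proof.* The angles $\alpha_i=\sqrt m(y_i+\lambda b_i)$ are independent and uniform on intervals of length $|\lambda|<\pi$. Since $|\sin\alpha|\ge2|\alpha|_\pi/\pi$,
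$$\mathbb E\,e^{-\sin^2\alpha_i/r^2}\le\frac1{|\lambda|}\int_{\mathbb R}e^{-4s^2/(\pi r)^2}ds\le\frac{3r}{|\lambda|}.$$
Markov's inequality bounds the probability by $e^m(3r/|\lambda|)^m$. $\square$

**Step 1: A flat function and a steep function.** Let
$$\phi(s)=\int_0^s(\cos^2(0.3)-v^2)_+\,dv,\qquad W(y,z)=\phi(\cos z).$$
The function $\phi$ is nondecreasing, and $|\phi|\le2/3$. The function $W$ has a Lipschitz gradient and is locally constant where $|z|_\pi<0.3$. Moreover,
$$\|\nabla W(y,z)\|=|\sin z|\,(\sin^2z-\sin^2(0.3))_+\ge c\,(|z|_\pi-0.3)_+. \tag{2}$$

Fix a smooth $\pi$-periodic $\chi:\mathbb R\to[0,1]$ that equals $1$ for $|z|_\pi\le0.1$ and $0$ for $|z|_\pi\ge0.2$. Fix an absolute $\eta>0$ with $\eta\le\cos(0.2)-\cos(0.3)$ and $\eta\|\chi'\|_\infty\le\frac12\sin(0.1)$.

For $j=1,\ldots,N$, draw $p_j,b_j$ uniformly from $\mathcal Q$ and $\theta_j$ uniformly from $[1/2,1]$, all independently. Define a steep function and its *target* by
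$$G_j(y,z)=\cos z+\eta\chi(z)g(y-p_j),\qquad Z_j=\{|z|_\pi\le\rho/2,\ [y-p_j]\le\rho/2\}.$$
Then
$$\phi\circ G_j=W,\qquad\text{and}\qquad\|\nabla G_j\|\ge c\rho\ \text{ outside }Z_j. \tag{3}$$
For the identity, note that wherever $\chi\ne0$, the numbers $G_j$ and $\cos z$ have the same sign and absolute value at least $\cos(0.3)$. For the inequality, if $|z|_\pi\le0.1$ then $\|\nabla G_j\|^2=\sin^2z+\eta^2[y-p_j]^2$. Otherwise $|\partial_zG_j|\ge\frac12\sin(0.1)$.

**Step 2: Pulling a wall over each target.** Fix a smooth $\beta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[3,\infty)$. Define
$$U_j=\{[y-p_j-b_j\sin z]<2\rho\},\qquad \beta_j(y,z)=\beta\big([y-p_j-b_j\sin z]^2/\rho^2\big).$$
We call the open set $U_j$ a *tube*. It contains the closed support of $\beta_j$. By subadditivity, $\beta_j=1$ on $Z_j$, so $Z_j\subset U_j$. Let
$$\Phi_j(y,z)=\big(y+b_j(\sin z'-\sin z),\ z'\big),\qquad z'=z+\theta_j\beta_j(y,z).$$
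This map preserves $y-b_j\sin z$, and hence preserves $\beta_j$ and $U_j$. It is a diffeomorphism, whose inverse is obtained by negating $\theta_j$. It is the identity near every point outside $U_j$. Since $\|b_j\|\le1$, the chain rule gives $\|D\Phi_j^{\pm1}\|\le C\rho^{-2}$ and $\|D^2\Phi_j\|\le C\rho^{-4}$.

Let $\Psi_0$ be the identity and $\Psi_j=\Phi_1\circ\cdots\circ\Phi_j$. Put $\Lambda=C_0\rho^{-4}$, where $C_0$ is a sufficiently large absolute constant, and put $a=(K\Lambda)^{-3}$. Define
$$F_j=G_j\circ\Psi_{j-1},\qquad H_j^i=W\circ\Psi_i+aF_j .$$
Then $|F_j|\le2$ and $|H_j^i|\le1$. By (3),
$$H_j^{j-1}=\phi(F_j)+aF_j. \tag{4}$$
Thus $H_j^{j-1}$ and $F_j$ order all points in the same way and have the same normalized gradients.

Suppose that the tubes are disjoint. Then $\Psi_j$ equals $\Phi_i$ on $U_i$ for $i\le j$, and is the identity near every other point. Consequently the gradients of $F_j$ and $W\circ\Psi_j$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz. Also, every differentiable $h$ satisfies
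$$\|\nabla(h\circ\Psi_j)(x)\|\ge\|(\nabla h)(\Psi_j(x))\|/\Lambda. \tag{5}$$

**Step 3: The losses.** A *block* consists of one round with loss $0$, followed by $N$ episodes of $K$ rounds. Independently draw $J$ uniformly from $\{1,\ldots,2N\}$ and a uniform sign $\iota$. The loss throughout episode $j$ is
$$H_j^N\ \text{ if }j\ne J,\qquad F_j+6\iota\ \text{ if }j=J.$$
If the tubes are not disjoint, use the zero loss throughout the block instead.

Concatenate $\lfloor V\rfloor$ independent blocks and pad with zero losses. They fit because $K^4+1\le T/V$. Within a block, including the final return to zero, at most four changes involve the zero loss or episode $J$. Each of these has size at most $9$, and the other changes total at most $4aN\le4$.

Dividing all losses by $100\Lambda$ therefore makes every realization admissible. This does not change the feedback, so we work with unscaled losses until Step 6.

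**Step 4: Auxiliary runs.** Fix a block. Condition on the algorithm's random seed and on the history through the block's opening round. The algorithm is now deterministic. We define two kinds of auxiliary run, whether or not the tubes are disjoint.

- The *reference run* uses $H_j^j$ in each episode $j$. Its plays through episode $j$ depend only on $(p_i,b_i,\theta_i)_{i\le j}$.
- The *$j$th shadow run* follows the reference run through episode $j-1$ and uses $H_j^{j-1}$ in episode $j$. Call its plays in that episode $\xi_{j,1},\ldots,\xi_{j,K}$. They depend only on $p_j$ and $(p_i,b_i,\theta_i)_{i<j}$.

Let $E$ be the event that all of the following hold:

1. The tubes are disjoint.
2. For all $j<i$, no reference play in episode $j$ lies in $U_i$.
3. Every $\xi_{j,k}=(y,z)$ that lies in $U_j$ has $|z|_\pi\le0.1$.

We bound the three failure probabilities by Lemma 3.

If $U_i$ meets $U_j$ for $i\ne j$, then $[p_i-p_j+s(b_i-b_j)]\le4\rho$ for some $s\in[-1,1]$. Since $\|b_i-b_j\|\le1$, the same expression is at most $5\rho$ at a point of a fixed $\rho$-net of size at most $3/\rho$. Using the randomness of $p_i$, condition 1 fails with probability at most $3N^2\rho^{-1}(45\rho)^m$.

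Again using $p_i$, condition 2 fails with probability at most $N^2K(18\rho)^m$. Using $b_j$ with $\lambda=-\sin z$, condition 3 fails with probability at most $NK(18\rho/\sin(0.1))^m$. Hence
$$\Pr(E^c)\le5K^7\rho^{-1}(200\rho)^m=1000K^7(200\rho)^{m-1}\le1/8 .$$

Near any point outside $\bigcup_{i>j}U_i$, we have $\Psi_N=\Psi_j$. By induction over rounds, on $E$ the actual run and the reference run have the same plays, values and gradients in all episodes $j<J$.

**Step 5: Every episode is costly.** Let $A_j$ be the event that some $\xi_{j,k}$ lies in $Z_j$. Write $q_j=\Pr(A_j)$.

*The shadow run avoids the target.* Suppose that $E\cap A_j^c$ holds and $J=j$. The first actual play of episode $j$ is $\xi_{j,1}$. The preceding loss lies in $[-1,1]$, so the bit observed after this play is $1$ exactly when $\iota=-1$. It equals the shadow run's bit with probability $1/2$.

When it does, (4) shows that all feedback in the episode agrees, so the actual plays are $\xi_{j,1},\ldots,\xi_{j,K}$. The bijection $\Psi_{j-1}$ fixes $Z_j$ pointwise, so $\Psi_{j-1}(\xi_{j,k})\notin Z_j$. By (3) and (5), every play has gradient norm at least $c\rho/\Lambda\ge\Lambda^{-2}$. The event $J=j$ therefore contributes at least
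$$\frac1{2N}\cdot\frac12\Big(\frac78-q_j\Big)K\Lambda^{-4} \tag{6}$$
to the expected regret of episode $j$.

*The shadow run enters the target.* If $\xi_{j,k}=(y,z)$ has $|z|_\pi\le0.1$, write $z\in\zeta_k+\pi\mathbb Z$ with $|\zeta_k|\le0.1$. If also $\beta_j(\xi_{j,k})>0$, set
$$\tau_k=\frac{0.3-\zeta_k}{\beta_j(\xi_{j,k})}.$$
In all other cases set $\tau_k=\infty$. Let $B_j$ be the event that $\theta_j$ avoids every interval $[\tau_k,\tau_k+1/(4K)]$ with $\tau_k$ finite. The event $A_j$ and the thresholds are jointly independent of $\theta_j$, which has density $2$. Hence
$$\Pr(A_j\cap B_j\cap E)\ge q_j/2-1/8 .$$

Assume that this event holds. We claim that $H_j^j=H_j^{j-1}$ near $\xi_{j,k}$ whenever $\theta_j<\tau_k$. This is immediate outside $U_j$. Inside $U_j$, condition 3 applies, and $\zeta_k+\theta_j\beta_j(\xi_{j,k})\in[-0.1,0.3)$. Thus $W\circ\Psi_j=W\circ\Phi_j$ and $W\circ\Psi_{j-1}=W$ equal the same constant near that point. This proves the claim.

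A point of $Z_j$ has threshold at most $0.4$, so there is a first $k$ with $\theta_j\ge\tau_k$. By the claim, the reference run plays $\xi_{j,k}$. At this point $\beta_j(\xi_{j,k})\ge(0.3-\zeta_k)/\theta_j\ge0.2$. By $B_j$,
$$\zeta_k+\theta_j\beta_j(\xi_{j,k})=0.3+\beta_j(\xi_{j,k})(\theta_j-\tau_k)\in\Big[0.3+\frac1{20K},\ 1.1\Big].$$
Equations (2) and (5) now give
$$\|\nabla H_j^j(\xi_{j,k})\|\ge\frac{c}{20K\Lambda}-a\Lambda\ge\frac1{K\Lambda^2}.$$
The event $J>j$ is independent of these parameters and has probability at least $1/2$. It therefore contributes at least
$$\frac12\Big(\frac{q_j}2-\frac18\Big)K^{-2}\Lambda^{-4}. \tag{7}$$

**Step 6: Summation.** Since $N=K^3$, the sum of (6) and (7) is $\frac5{32}K^{-2}\Lambda^{-4}$, whatever $q_j$ is. Summing over episodes and blocks, and restoring the scaling, gives expected regret at least
$$cVK\Lambda^{-6}\ge c'VK^{1-168/(d-2)}\ge c''V(T/V)^{1/4-126/d}.$$
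The last inequality uses $d-2\ge d/3$ and $\frac14(T/V)^{1/4}\le K\le(T/V)^{1/4}$. The losses were drawn independently of the algorithm's seed, so some fixed realization attains this bound. $\square$

### A.2 Proof of Theorem 2

Use losses that depend only on the first coordinate, and write $x$ for that coordinate. Run the algorithm on the fixed loss $f(x)=-\frac14\cos x$, obtaining plays $x_1,\ldots,x_T$. Set $Q=V^{2/3}T^{1/3}\in[1,T]$. If $\sum_t\sin^2x_t\ge Q/1000$, the fixed loss proves the theorem.

Otherwise let $\ell=\lfloor Q\rfloor$. There are at least $T/(2\ell)$ disjoint intervals of $\ell$ rounds, so one of them, $I$, satisfies $\sum_{t\in I}\sin^2x_t\le\ell Q/(500T)$. By Cauchy–Schwarz,
$$\sum_{t\in I}|\sin x_t|\le\ell\sqrt{Q/(500T)}\le\min\{\ell,V\}/22 .$$
Define $f_t(x)=f(x)+\frac1{16}(\sin2x-\sin2x_t)$ for $t\in I$, and $f_t=f$ otherwise. The observed values are unchanged, and hence so are the plays. Assumption 1 holds, and
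$$V_T\le\tfrac18+\tfrac18\sum_{t\in I}|\sin2x_t|\le V.$$
At least half the rounds of $I$ have $|\sin x_t|\le1/11$. In these rounds $f_t'(x_t)=\frac14\sin x_t+\frac18\cos2x_t\ge1/16$. The regret is thus at least $\ell/512=\Omega(Q)$. $\square$

## B Proofs of Section 4

### B.1 Proof of Lemma 1

(a) The new incumbent won at least one duel, so its observed value in that duel was no larger than its opponent's. Both observed values are within $\omega_k$ of the corresponding values of $h_k$. This gives the first inequality. Since $\|h_{k+1}-h_k\|_\infty\le\omega_k$, it implies $P_k\ge\omega_k$. The bound on $\sum_kP_k$ follows by telescoping.

(b) Consider a duel in rounds $t,t+1$, and write $y=y_k$, $z=z_k$. If $y$ lost under both orders, then
$$f_t(z)\le f_{t+1}(y)\le f_{t+1}(z)<f_t(y)\le f_t(z),$$
which is impossible. Each of the two independent duels is therefore lost with probability at most $1/2$. $\square$

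### B.2 Proof of Lemma 2

Let $S=\lceil T/4\rceil$, $\Gamma_k=\|\nabla h_k(z_k)\|^2$ and $Y_k=\|\nabla h_k(y_k)\|^2$. By (1),
$$\mathfrak R(T)\le\sum_{k\le S}(4\Gamma_k+4Y_k+64\omega_k). \tag{8}$$

*Incumbents.* Let $I_k$ indicate that an epoch starts at step $k$. We have $I_1=1$. For $k\ge2$, the variable $I_k$ has mean $1/n$ and is independent of $z_k$. Hence $\mathbb E\Gamma_k\le n\,\mathbb E[I_k\Gamma_k]$. The expected number of epochs that start by step $S$ is at most $1+S/n$. The hypothesis and Lemma 1(a) give
$$\sum_{k\le S}\mathbb E\Gamma_k\le n(2+4V)/\kappa+(n+S)\epsilon_0^2. \tag{9}$$

*Tested points.* Call a step $k\le S$ *open* if it is the initial test of a call to Reach whose closing step is not executed by step $S$. This includes aborted calls. Every other step $k\le S$ has a partner $k'\le S$ in the same epoch with $z_{k'}=y_k$:

- An idle step is its own partner.
- The initial test of a completed call is paired with that call's closing step.
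- A look-back test is paired with the first step of its slot.

No step serves as a partner more than twice. By (1), $Y_k\le2\Gamma_{k'}+16D_e$, where $D_e$ is the drift of their epoch $e$. The epoch containing any fixed step has expected length at most $2n$, and the $\omega_k$ are deterministic. Writing $|e|$ for the length of $e$, we get $\mathbb E\sum_e|e|D_e\le2nV$.

For an open step, use $Y_k\le2\Gamma_k+2\|y_k-z_k\|^2$. The unfinished calls in one walk or line search are nested, and the distance $\|y_k-z_k\|$ halves at each level. The outermost distance is at most $2/n$ in a line search and equals $\sigma/\ell$ in a walk. Since $\sigma\le\sqrt d/n$, the squared distances of an epoch's open steps sum to at most
$$\frac43\Big(\frac4{n^2}+\frac{d^4}{n^4}\Big)\le\frac7{n^2},$$
where the second term is present only with scouting. Therefore
$$\sum_{k\le S}\mathbb EY_k\le6\sum_{k\le S}\mathbb E\Gamma_k+32nV+14(n+S)n^{-3}.$$
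Combining this with (8) and (9) proves the lemma. $\square$

### B.3 Progress along a Line

In this subsection we condition on the epoch not being aborted during the steps considered. The restart coins are independent of all other random choices.

**Lemma 4.** *Suppose that $j$ consecutive calls to Reach have targets in increasing order along a segment starting at the incumbent. Suppose also that every loss in the next $8j$ steps is nonincreasing along the segment. Then the calls finish within $8j$ steps with probability at least $1/2$.*

*Proof.* Let $X_i$ count the scheduled calls that have not made their initial test, after $i$ initial tests have been made. Then $X_0=j$. An acceptance decreases the count by one, and a rejection increases it by one. If the count first vanishes at $i=\nu$, the calls take exactly $2\nu$ steps.

The first $4j$ initial tests occur within $8j$ steps. Each tests a point ahead of the incumbent on the segment, so by Lemma 1(b) its conditional expected increment is at most $-1/2$. Optional stopping gives $\mathbb E\min\{\nu,4j\}\le2j$. Hence $\Pr(\nu>4j)\le1/2$. $\square$

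**Lemma 5.** *Let $R/n^2\le\gamma\le R$. Suppose that $\langle\nabla f_t(a),u\rangle\le-\gamma$ throughout the $8n$ steps from the start of the line search. Then these steps have progress at least $\gamma^2/8$ with probability at least $1/2$.*

*Proof.* Take the largest $j\le n$ with $r=R(j/n)^2\le\gamma$. Then $r\ge\gamma/4$. By smoothness, all these losses are nonincreasing from $a$ to $a+ru$. By Lemma 4, the incumbent reaches $a+ru$ within $8j$ steps with probability at least $1/2$.

Let $h$ be the loss at the start of the line search. By telescoping, the progress up to that arrival is at least
$$h(a)-h(a+ru)\ge\gamma r-r^2/2\ge\gamma^2/8.$$
Later steps have nonnegative progress. $\square$

We also use the following facts about a uniform unit vector $u$ and a fixed unit vector $v$. The variable $\langle u,v\rangle$ is symmetric, with second moment $1/d$ and fourth moment at most $3/d^2$. The Hölder and Paley–Zygmund inequalities give
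$$\frac1{2\sqrt d}\le\mathbb E|\langle u,v\rangle|\le\frac1{\sqrt d},\qquad\Pr\Big(\langle u,v\rangle\le-\frac1{2\sqrt d}\Big)\ge\frac3{32}. \tag{10}$$

In the next two proofs, condition on the history before an epoch that starts at step $k_0$. Write $g=\nabla h_{k_0}(z_{k_0})$ and $\epsilon=\|g\|\le1$. Let $D$ be the drift of the next $17n$ steps, which is now a fixed number.

The epoch lasts at least $17n$ steps with probability at least $4^{-17}$, and we condition on this event too. Since progress is nonnegative, removing this conditioning costs only an absolute factor.

### B.4 Proof of Theorem 3

Set $\epsilon_0=4/n^2$. The hypothesis of Lemma 2 is trivial if $\epsilon\le\epsilon_0$. Otherwise $\gamma=\epsilon/(4\sqrt d)$ lies in $[R/n^2,R]$.

If $8D>\gamma^2$, the progress is at least $D>\gamma^2/8$ by Lemma 1(a). Suppose that $8D\le\gamma^2$. By (10), $\langle g,u\rangle\le-2\gamma$ with probability at least $3/32$. On that event, (1) verifies the hypothesis of Lemma 5. In both cases the expected progress is $\Omega(\epsilon^2/d)$.

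Lemma 2 now gives $\mathbb E[\mathfrak R(T)]\le\mathcal O(ndV+T/n^3)$. This proves the theorem when $dV\le T$. When $dV>T$, the trivial bound $\mathfrak R(T)\le T$ suffices. $\square$

### B.5 Proof of Theorem 4

Set $\epsilon_0=n^{-3/2}$ and suppose that $\epsilon>\epsilon_0$. We show that the expected progress is $\Omega(\epsilon^2)$. If $\sqrt{8D}>\epsilon/200$, this follows from Lemma 1(a). So assume that $\sqrt{8D}\le\epsilon/200$.

There is an $i_0\in\{0,\ldots,5\}$ with $n^{-(i_0+1)/4}<\epsilon\le n^{-i_0/4}$. Condition on $\sigma=\sqrt d\,n^{-1-i_0/4}$, which has probability $1/6$. Since $n\ge10^4d^2$,
$$\sigma\ge\sqrt d\,\epsilon/n,\qquad d\sigma\le(d^2/n)^{3/4}\epsilon\le\epsilon/1000. \tag{11}$$

*Directional derivatives.* Let $k_i$ be the first step of slot $i$, and let $D_i$ be the slot's drift. Neither depends on the basis. Define
$$\gamma_i=-\langle g,u_i\rangle,\qquad e_i=|\langle\nabla h_{k_i}(z_{k_0})-g,u_i\rangle|+\sqrt{8D_i}+\sqrt d\,\sigma .$$
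Scouting stays in the box $z_{k_0}+\sum_i[0,\sigma]u_i$, whose points are within $\sqrt d\,\sigma$ of $z_{k_0}$. By (1), every $x$ in this box and every round $t$ of slot $i$ satisfy
$$|\langle\nabla f_t(x),u_i\rangle+\gamma_i|\le e_i. \tag{12}$$
By (1), (10), (11) and Cauchy–Schwarz,
$$\sum_i\mathbb Ee_i\le2\sqrt{8dD}+d^{3/2}\sigma\le0.011\sqrt d\,\epsilon,\qquad\sum_i\mathbb E(\gamma_i)_+\ge\frac{\sqrt d\,\epsilon}4. \tag{13}$$

*One slot.* Suppose that the walk ends at $a_i+\lambda_i'u_i$ and the slot ends at $a_i+\lambda_iu_i$. Both coefficients lie in $[0,\sigma]$. Given the basis, if $\gamma_i\ge e_i$, then (12) and Lemma 4 show that $\lambda_i'=\sigma$ with probability at least $1/2$. Hence
$$\mathbb E[\lambda_i'(\gamma_i)_+]\ge\frac\sigma2\,\mathbb E[(\gamma_i)_+-e_i]. \tag{14}$$

Let $k$ be the step of the look-back test. It is uniform among $\ell$ fixed steps, so $\mathbb E\omega_k\le D_i/\ell$. By (12), for $0\le\lambda\le\sigma$,
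$$|h_k(a_i+\lambda u_i)-h_k(a_i)+\lambda\gamma_i|\le\sigma e_i.$$
Applying Lemma 1(a) to the look-back test therefore gives
$$\lambda_i\gamma_i\ge\lambda_i'(\gamma_i)_+-2\sigma e_i-2\omega_k. \tag{15}$$

*The returned direction.* Let $w=\sum_i\lambda_iu_i$ be the total displacement. By (11), $2D/\ell\le10^{-5}\sigma\sqrt d\,\epsilon$. Summing (15) and using (13) and (14), we obtain
$$\mathbb E\langle-g,w\rangle\ge\Big(\frac18-\frac52\cdot0.011-10^{-5}\Big)\sigma\sqrt d\,\epsilon\ge0.09\,\sigma\sqrt d\,\epsilon .$$
Also $\|w\|\le\sigma\sqrt d$, so $\langle-g,w\rangle\le\sigma\sqrt d\,\epsilon$ always. It follows that $\langle-g,w\rangle\ge0.04\,\sigma\sqrt d\,\epsilon$ with probability at least $0.05$. On this event, $u=w/\|w\|$ satisfies $\langle g,u\rangle\le-0.04\epsilon$.

*The line search.* Scouting takes $9n$ steps and ends at $a=z_{k_0}+w$. Throughout the following $8n$ steps,
$$\|\nabla f_t(a)-g\|\le\sqrt d\,\sigma+\sqrt{8D}\le0.006\epsilon .$$
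Lemma 5 thus applies with $\gamma=0.03\epsilon$, which lies in $[n^{-2},1]$ because $\epsilon>n^{-3/2}$ and $n\ge10^4$. The expected progress is therefore $\Omega(\epsilon^2)$.

Lemma 2 gives $\mathbb E[\mathfrak R(T)]\le\mathcal O(nV+T/n^3)$, and the choice of $n$ completes the proof. $\square$
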